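# Gerrymandered confidence balls for distributed nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide and conquer Kernel Ridge Regression splits $n$ observations among $P$ machines and averages the local fits. Resampling these fits gives a confidence ball, whose radius measures how much the machines disagree. We ask how small the disagreement and the radius can be made by the choice of the partition alone. We answer both questions up to factors $n^{o(1)}$, for Gaussian noise and Matérn kernels with eigendecay $j^{-2s}$, $s>3/4$. Let $S=n/P$ exceed the effective dimension $N=n^{1/(2s+1)}$. A polynomial-time algorithm finds a partition for which every local fit lies within $P^{-1/2}(N/S)^{2s}$ of the whole-data fit. No combination of $S$ kernel functions centered at data points comes closer. Thus the entire sample can be cut into disjoint unweighted pieces, each as good as the best weighted coreset of its size. For $S\ge N^{3/2}$ the smallest bootstrap radius is $N^{-1}S^{1-2s}$, which is polynomially below the estimation error.

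## 1 Introduction

Nonparametric regression recovers a function $f^*$ from $n$ noisy values
$$y_i=f^*(X_i)+\varepsilon_i ,$$
taken at points $X_i$ drawn independently from a measure $\pi$. A standard tool is Kernel Ridge Regression (KRR). If the eigenvalues of the kernel decay as $j^{-2s}$, the KRR estimator $\hat f$ fits about $N=n^{1/(2s+1)}$ parameters, and its error has the minimax order $\sqrt{N/n}$.

The cubic cost of KRR has made divide and conquer popular. The sample is split into $P$ parts of size $S$, and the local estimators $\hat f_p$ are averaged (Zhang et al., 2015; Lin et al., 2017). The average $\bar f$ keeps the minimax rate if $P$ is not too large. For smoothing splines on a regular grid the limit is $P\asymp n/N$ (Shang and Cheng, 2017). Avanesov (2020) proposed to resample the $\hat f_p$ in order to obtain an $L_2$ confidence ball at almost no extra cost. His analysis covers an undersmoothed prior and $N^2\ll P\ll n/N^2$, up to logarithms. Related schemes appear in Yu et al. (2020) and Avanesov (2021).

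These analyses fix the partition before the data are drawn. Yet the radius depends on the partition, and in practice samples are often split into deliberately similar parts (Vakayil and Joseph, 2022; Baumann et al., 2026). Suppose that no observation may be altered, reweighted or discarded. *How closely can the machines be made to agree, and how small can the ball become?* We have not found this question in the literature.

The closest work concerns the selection of a single subset. Discrepancy methods and kernel thinning reproduce kernel averages with $S$ unweighted points, with guarantees of order $1/S$ at best (Phillips and Tai, 2020; Dwivedi and Mackey, 2024; Carrell et al., 2025). Gong et al. (2024) apply thinning to KRR and obtain nearly minimax rates from about $\sqrt n$ points when the kernel has finite rank. Hanneke et al. (2025) and Song (2026) study worst-case guarantees for refitting on a subset. The Nyström method needs only about $N$ centers, but computes their coefficients from all $n$ responses (Rudi et al., 2015). In density estimation this freedom can matter: for smooth nonnegative kernels, uniformly weighted coresets must be polynomially larger than weighted ones (Turner et al., 2021).

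Our main contribution is to determine the least possible disagreement, up to a factor $n^{o(1)}$. It is
$$\omega:=P^{-1/2}(N/S)^{2s}=\sqrt{N/n}\,(N/S)^{2s-1/2}.$$
Plain KRR attains this distance from $\hat f$ on all $P$ parts at once, although no single set of $S$ centers does better even with free coefficients. In particular, as soon as $S$ slightly exceeds $N$, each machine alone can be made as accurate as the whole-data fit. We also determine the smallest bootstrap radius, in a range of $P$ that contains the one studied by Avanesov (2020).

The construction exploits the noise. Sums of continuous random variables can be balanced with exponential precision (Lueker, 1998; Turner et al., 2020; Becchetti et al., 2022), while arbitrary vectors can only be balanced up to the size of one summand (Bárány and Doerr, 2006). Our Lemma 1 is the volume argument of Lueker (1998) and da Cunha et al. (2023), run in several dimensions. Controlling a kernel sum through local moments on a hierarchy of cells is the idea of the fast multipole method (Greengard and Rokhlin, 1987). The lower bound counts subsets, as do Turner et al. (2021). The main difficulty is that every observation must be used, while the noise has to cancel at scales much finer than the spacing of $S$ points.

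### 1.1 Notation

We write $\|\cdot\|_2$ for the norm of $L_2(\pi)$, $\|\cdot\|_{\mathcal H}$ for the norm of the RKHS $\mathcal H$ of the kernel $k$, and $k_x=k(x,\cdot)$. The Mercer eigenvalues and eigenfunctions with respect to $\pi$ are $\mu_j$ and $\phi_j$. For a set of indices $I$ we put $\|f\|_I^2=|I|^{-1}\sum_{i\in I}f(X_i)^2$, and $\|f\|_n$ corresponds to $I=[n]=\{1,\dots,n\}$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm.

The positive constants $c,C$ may change from line to line. They depend only on $k$, $d$, the bounds on the design density, the noise level and an upper bound on $\|f^*\|_{\mathcal H}$. All claims are made for large enough $n$.

## 2 The algorithm

Fix $\rho=n^{-2s/(2s+1)}$, so that $\rho=N^{-2s}=N/n$. The KRR fit on a set of indices $I$ minimizes
$$\frac1{|I|}\sum_{i\in I}(y_i-f(X_i))^2+\rho\|f\|_{\mathcal H}^2 .$$
It is the unique solution of
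$$\rho f=\frac1{|I|}\sum_{i\in I}(y_i-f(X_i))\,k_{X_i}. \tag{1}$$
A *partition* always means a split of $[n]$ into sets $S_1,\dots,S_P$ of size $S=n/P$. The fits on $[n]$ and on $S_p$ are $\hat f$ and $\hat f_p$, and $\bar f=P^{-1}\sum_p\hat f_p$. The bootstrap estimator $\bar f^\flat$ is the average of $P$ independent uniform draws from $\hat f_1,\dots,\hat f_P$. The confidence ball is centered at $\bar f$ and has radius
$$r^\flat_\beta=\inf\{r:\ \mathbb P^\flat(\|\bar f^\flat-\bar f\|_2\le r)\ge\beta\}.$$

The algorithm starts from the residuals $e_i=y_i-\hat f(X_i)$. Define
$$\nu_I(g)=\frac1{|I|}\sum_{i\in I}e_i\,g(X_i).$$
By (1), we would have $\hat f_p=\hat f$ if $\nu_{S_p}(k_x)=\nu_{[n]}(k_x)$ for all $x$. We approach this equality by matching local moments.

Let $n$ and $P$ be powers of two. Number the observations along the Hilbert space-filling curve. A *block* is a set of indices $\{jb+1,\dots,(j+1)b\}$ with $b$ a power of two. For a block $B$, let $x_B$ be its first design point and $h_B=(|B|/n)^{1/d}$. Let $\psi_B(x)\in\mathbb R^D$ list the monomials in $(x-x_B)/h_B$ of degree less than $q=\lceil 2sd\rceil+1$.

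The parameters $\kappa_0\asymp1$, $t\asymp\log n$ and $t'\asymp\log^2n$ are powers of two, specified in Appendix A. We put
$$L=2tt',\qquad \kappa=\kappa_0L,\qquad \eta=n^{-2s-2}.$$

**Equalizing sums.** The following procedure splits $LQ$ vectors in $\mathbb R^D$ into $Q$ groups of $L$.

1. Subtract the overall mean from each vector. Shuffle the vectors uniformly at random and cut them into $Q$ pools of size $L$. Cut each pool into $t'$ batches of $t$ pairs $(w,w')$.
2. Order the pools by applying the Steinitz lemma (Appendix E) to their totals. Let $W_j$ be the total of the first $j$ pools, and $o_j$ the sum of the first members of the pairs in pool $j$.
3. In each batch of pool $j$, select by exhaustive search the set of pairs whose sum of differences $w'-w$ is closest in $|\cdot|_\infty$ to $-(W_{j-1}+o_j)/t'$. Let $H_j$ consist of the second members of the selected pairs and the first members of the other pairs of the pool.
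4. Form group $j$ from $H_{j+1}$ and the part of pool $j$ outside $H_j$, where $H_{Q+1}=H_1$.

**Teams.** Consider a block $B$ and its sub-blocks of a size $b'\le|B|/\kappa$, which we call its *children*. Cut $B$ into $\kappa_0$ equal sub-blocks. The $j$-th *bundle* is the union of the $j$-th children of these sub-blocks. Attach to each bundle the vector
$$w=(\kappa_0b')^{-1/2}\sum_{i\in\text{bundle}}e_i\,\psi_B(X_i)$$
and equalize these vectors. Each resulting group is a union $T$ of $\kappa$ children, which we call a *team*. The step *succeeds* if every team satisfies
$$|\nu_T(\psi_B)-\nu_B(\psi_B)|_\infty\le\eta. \tag{2}$$

**Scales.** Let $\gamma=4s-2>1$, $\ell_*=\lceil3+\log_\gamma\log n\rceil$ and $M=\kappa^{\ell_*}$. The blocks of size $b_0=PM$ are the *top blocks*, and each of them is processed separately. A *cutoff* is a power of two $b\le P$ such that $b=1$ or $b\ge\kappa$. Given a cutoff, put $b_1=b$. While $b_j>1$, compute
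$$\kappa^{-1}b\,(b_j/b)^{\gamma}. \tag{3}$$
If this number is at least $\kappa$, round it down to a power of two to get $b_{j+1}$. Otherwise put $b_{j+1}=1$. Let $\ell$ be the index with $b_\ell=1$.

**Packets.** We split the blocks of size $b_j$ into *packets* of size $\kappa^{\ell-j}$, going from $j=\ell$ to $j=0$. A single observation is a packet. For a block of size $b_j$ with $j<\ell$, form teams from its children of size $b_{j+1}$. Within each team and for each $i$, merge the $i$-th packets of its $\kappa$ children into one packet.

For each top block, run this construction with every cutoff. Keep the largest cutoff for which all steps succeed, or any cutoff if there is none. Finally, deal the packets of the top block evenly among the machines. Each machine receives exactly $M$ observations from each top block.

**Remark 1.** One exhaustive search takes $2^t=n^{O(1)}$ steps, so the algorithm uses polynomially many arithmetic operations. It begins by computing $\hat f$, and is therefore not a way to accelerate KRR.

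## 3 Theoretical analysis

### 3.1 Assumptions

We write the Matérn kernel as a mixture of Gaussians.

**Assumption 1 (Matérn kernel).** For some $\alpha,\lambda_0>0$, the kernel is a positive multiple of
$$\int_0^\infty u^{\alpha-1}e^{-\lambda_0u}e^{-|x-x'|^2/u}\,du .$$
We put $s=\alpha/d+1/2$.

**Assumption 2 (Design).** The measure $\pi$ has a density on $\mathcal X=[0,1]^d$ that is bounded above and away from zero.

Under these assumptions $\mathcal H$ is the Sobolev space of order $sd$, and $\mu_j\asymp j^{-2s}$. We do not need the eigenfunctions to be bounded.

**Assumption 3 (Model).** We have $f^*\in\mathcal H$. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the design.

### 3.2 Theoretical results

We begin with the guarantee for the algorithm. Below, $\Lambda=\exp(C(\log\log n)^2)$ with a large enough constant $C$, so $\Lambda=n^{o(1)}$.

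**Theorem 1.** *Suppose Assumptions 1–3 hold and $s>3/4$. Let $n$ and $P\ge2$ be powers of two with $S\ge\Lambda N$. With probability at least $1-2/n$, the partition found by the algorithm satisfies*
$$\max_{p\le P}\|\hat f_p-\hat f\|_2\le\Lambda\,\omega .$$

The proof is in Appendix A. Once the moments are matched on a block of size $b_j$, only the non-polynomial part of the kernel matters, and it has size $(b_j/n)^{2s-1}$. It is multiplied by an average of the noise over a child, which has size $b_{j+1}^{-1/2}$. The recursion (3) balances these products across the scales. For $s>3/4$ it ends after $O(\log\log n)$ steps, each of which costs a polylogarithmic factor.

The next result shows that the rate $\omega$ cannot be improved, even for one machine that may choose its points and its coefficients freely. Let $\mathcal G_S$ be the set of all linear combinations of at most $S$ of the functions $k_{X_1},\dots,k_{X_n}$.

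**Theorem 2.** *Suppose Assumptions 1–3 hold and $N\le S\le n/2$. With probability tending to one,*
$$\inf_{g\in\mathcal G_S}\|g-\hat f\|_2\ge\frac{\omega}{\log^Cn}.$$

The set $\mathcal G_S$ contains every Nyström estimator with $S$ centers from the sample, and every KRR fit to a weighted coreset of size $S$. The proof (Appendix B) finds more than $S$ noise directions that remain visible in $\hat f$, and then takes a union bound over the centers.

Under the conditions of Theorem 1, the distance $\Lambda\omega$ is negligible compared with the estimation error. This has two consequences.

**Corollary 1.** *Under the conditions of Theorem 1, fix $\beta\in(0,1)$. With probability tending to one, the partition found by the algorithm satisfies, uniformly in $p$,*
$$\|\hat f_p-f^*\|_2=(1+o(1))\,\|\hat f-f^*\|_2\asymp n^{-\frac s{2s+1}},$$
*and the bootstrap ball does not contain $f^*$.*

So there can be as many as $n^{2s/(2s+1)-o(1)}$ machines, each of which attains the minimax rate of the full sample without any averaging. The loss of coverage is not specific to the resampling scheme. It occurs for every ball around $\bar f$ whose radius is at most a constant times the diameter of $\{\hat f_1,\dots,\hat f_P\}$.

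Finally, we determine how far the ball can be shrunk.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $s>3/4$. Let $n$ and $P\ge 2$ be powers of two with $S\ge N^{3/2}$, and fix $\beta\in(3/4,1)$. With probability tending to one,*
$$\frac{1}{\log^Cn}\cdot\frac1{NS^{2s-1}}\ \le\ \min_{\text{partitions}}r^\flat_\beta\ \le\ \frac{\Lambda}{\sqrt{1-\beta}}\cdot\frac1{NS^{2s-1}} .$$
*The partition found by the algorithm satisfies the upper bound.*

The lower bound does not follow from Theorem 2 alone, because the machines might agree on a function other than $\hat f$. In Appendix C we write $\bar f$ as the whole-data fit to perturbed responses. We then show that close agreement makes the perturbation too small to cancel the noise.

As an example, take $d=1$ and $\alpha=5/2$, the kernel in the experiment of Avanesov (2020), and let $S\asymp N^2$. The estimation error is of order $n^{-3/7}$. Reordering the sample brings the reported radius down to $n^{-11/7+o(1)}$, and no reordering brings it lower.

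**Remark 2.** The partition has to look at the responses. If it depends only on the design, then $\hat f_p$ is independent of the noise outside $S_p$. Conditionally on the design, the average over $p$ of $\mathbb E\|\hat f_p-\hat f\|_2^2$ is then at least $1-1/P$ times the variance of $\hat f$. By Lemma 6, this is at least $cN/n$ with probability tending to one.

## 4 Conclusion and future work

The spread of the local estimators reflects sampling error because of the way the partition is drawn. We have found how far a data-dependent partition can reduce this spread. The only obstruction is that a local fit has $S$ centers. Uniform weights, disjointness and the obligation to use every observation together cost a factor $n^{o(1)}$. Anyone who reports the bootstrap ball should therefore make sure that the partition was drawn independently of the data.

The results are asymptotic, and the constants in the algorithm are too large for a meaningful simulation. Three cases remain open. The first is rough kernels, with $1/2<s\le3/4$. The second is the lower bound on the radius for $N\le S<N^{3/2}$, where narrow spikes of the local fits might allow closer agreement in $L_2$. The third is non-Gaussian noise, especially discrete responses, for which Lemma 1 is unavailable.

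## Appendix A. Proof of agreement

In Appendices A–D we work under Assumptions 1–3 and on the design event of Lemma 9. Probabilities that concern the noise are conditional on the design. We write $\theta_i=\mathbb E e_i$ and $\theta_B=\max_{i\in B}|\theta_i|$.

Taking the inner product of (1) with $f$ in $\mathcal H$ and using the Cauchy–Schwarz inequality, we see that any KRR fit satisfies
$$\|f\|_I^2+\rho\|f\|_{\mathcal H}^2=\frac1{|I|}\sum_{i\in I}y_if(X_i)\le\frac1{|I|}\sum_{i\in I}y_i^2. \tag{4}$$

We first analyze the equalizing procedure. Let $U=[-1/2,1/2]^D$ and $\delta=\eta/n$.

**Lemma 1.** *Let $v_1,\dots,v_t\in\mathbb R^D$ be independent, with densities at least $c_0$ on $[-1,1]^D$. Suppose $t\ge C\log n$, where $C$ depends on $c_0,D,s$. Then with probability at least $1-n^{-7}$, every point of $U$ is within $2\delta$ in $|\cdot|_\infty$ of a subset sum of the $v_j$.*

*Proof.* Put $E_0=[-\delta,\delta]^D$ and $E_j=(E_{j-1}\cup(E_{j-1}+v_j))\cap U$. Every point of $E_j$ is within $\delta$ of a subset sum.

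Condition on $v_1,\dots,v_{j-1}$. Let $u$ be the volume of $E_{j-1}$, and $\bar u=\min(u,1-u)$. The volume gained at step $j$ is that of $(E_{j-1}+v_j)\cap(U\setminus E_{j-1})$, so it is at most $\bar u$. If $g$ is the density of $v_j$, the expected gain is
$$\int_{E_{j-1}}\int_{U\setminus E_{j-1}}g(z'-z)\,dz'\,dz\ \ge\ c_0u(1-u)\ \ge\ c_0\bar u/2 .$$
Hence the gain is at least $c_0\bar u/4$ with probability at least $c_0/4$. Such a step multiplies the odds $u/(1-u)$ by at least $1+c_0/4$, and no step decreases them.

The initial odds are at least $\delta^D$, so after $O(\log n)$ such steps they exceed $\delta^{-D}$. By the Chernoff bound, this happens by time $t$ with probability at least $1-n^{-7}$. Then $U\setminus E_t$ has volume less than $\delta^D$. For $z\in U$, the set $U\cap(z+[-\delta,\delta]^D)$ has volume at least $\delta^D$, so it meets $E_t$. ∎

**Lemma 2.** *Let $w_1,\dots,w_{LQ}$, $LQ\le n$, be independent Gaussian vectors with $|\mathbb Ew_i|\le C_1$ and $C_1^{-1}I\preceq\operatorname{Var}w_i\preceq C_1I$. Let $\bar w$ be their average. One can choose $t\asymp\log n$ and $t'\asymp\log^2n$, depending on $C_1,D,s$, so that with probability at least $1-n^{-5}$ every group satisfies*
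$$\Big|\sum_{i\in\text{group}}(w_i-\bar w)\Big|_\infty\le\eta .$$

*Proof.* Given the shuffle, the differences $w'-w$ are independent, and their densities are bounded below on $[-1,1]^D$. Choose $t$ as in Lemma 1. Its conclusion then holds for all batches with probability at least $1-n^{-6}$.

Each pool total, and each sum of first members in a pool, is a sum of $w_i-\bar w$ over a uniformly random set of at most $L$ indices. Apply Hoeffding's inequality for sampling without replacement to the means, and a Gaussian tail bound to the rest. With probability at least $1-n^{-6}$, all these sums are at most $C\sqrt{L\log n}$ in $|\cdot|_\infty$. By the Steinitz lemma,
$$|W_{j-1}+o_j|_\infty\le C\sqrt{tt'\log n}\le t'/2,$$
if $t'$ is a large enough multiple of $t\log n$.

So the targets in step 3 lie in $U$, and each batch meets its target within $2\delta$. The centered sum over $H_j$ is therefore within $2t'\delta$ of $-W_{j-1}$. The centered sum over the rest of pool $j$ is within $2t'\delta$ of $W_j$. Since $W_0=W_Q=0$, each group has a centered sum of norm at most $4t'\delta\le\eta$. ∎

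The purpose of the bundles is to make the covariances nondegenerate.

**Lemma 3.** *Let $\kappa_0$ be a large enough constant. Let $B$ be a block with children of size $b'\le|B|/\kappa$, and let $b'\theta_B^2\le1$. If the $e_i$, $i\in B$, are replaced by independent $\mathcal N(\theta_i,\sigma^2)$ variables, then the formation of teams in $B$ succeeds with probability at least $1-n^{-5}$.*

*Proof.* The vectors attached to the bundles are independent and Gaussian. By Lemma 9, $\psi_B$ is bounded on the cell $\mathcal X_B$ that contains the points of $B$. So their means and covariances are bounded above.

For the lower bound on the covariances, take a unit vector $a$ and the polynomial $g=\langle a,\psi_B\rangle$. In the coordinates $(x-x_B)/h_B$, the cell has volume at least $c$ and lies in a ball of radius $C$. By compactness of the unit sphere, the volume of $\{|g|\le\epsilon\}$ in this ball tends to zero as $\epsilon\to0$, uniformly in $a$. Hence $|g|\ge c_2$ at some point of $\mathcal X_B$, for a constant $c_2>0$.

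This point lies in the cell of one of the $\kappa_0$ sub-blocks. That sub-block has size at least $L$, so by Lemma 9 its cell has diameter at most $C\kappa_0^{-1/d}h_B$. The Lipschitz constant of $g$ on the ball is at most $C/h_B$. For a large constant $\kappa_0$ we therefore have $|g|\ge c_2/2$ on the whole sub-block. Each bundle has a fraction $1/\kappa_0$ of its points there, so
$$\operatorname{Var}\langle a,w\rangle\ge\sigma^2c_2^2/(4\kappa_0).$$

Thus Lemma 2 applies, with a constant $C_1$ that does not depend on $L$. The centered sum over the group that forms a team $T$ equals $L\sqrt{\kappa_0b'}\,(\nu_T-\nu_B)(\psi_B)$. This gives (2). ∎

**Lemma 4.** *For every cutoff $b$ we have $\ell\le\ell_*$. For $0\le j<\ell$ we have $b_{j+1}\le b_j/\kappa$ and*
$$b_{j+1}^{-1/2}\,b_j^{2s-1}\le\kappa\,b^{-1/2}\,b_0^{2s-1}.$$

*Proof.* Both inequalities are clear for $j=0$. For $1\le j<\ell$ we have $\kappa\le b_j\le b$. Since $\gamma>1$, the number (3) is at most $b_j/\kappa$, so $b_{j+1}\le b_j/\kappa$ in both cases of the definition. In both cases also $b_{j+1}\ge\kappa^{-2}b(b_j/b)^\gamma$. As $\gamma/2=2s-1$, this gives $b_{j+1}^{-1/2}b_j^{2s-1}\le\kappa b^{-1/2}b^{2s-1}$, and $b\le b_0$.

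If $b_{j+1}>1$ and $j\ge1$, then $\log(b/b_{j+1})\ge\gamma\log(b/b_j)+1$. So $\gamma^{j-2}\le\log n$ for $2\le j<\ell$, and $\ell\le\ell_*$. ∎

In particular the final packet size $\kappa^\ell$ divides $M$, so the packets can be dealt evenly. We choose the constant in $\Lambda$ so that $\Lambda\ge\kappa^3M^{2s}$. Then $b_0/n=M/S=o(1/N)$.

For a top block $Z$ define
$$\chi_Z(x)=(1+|x-x_Z|/h_Z)^{-d-1},\qquad a_Z=P^{-1/2}+\theta_Z .$$

**Lemma 5.** *For each top block $Z$, with probability at least $1-n^{-3}$, for all $p$ and all $x\in\mathcal X$,*
$$|(\nu_{S_p\cap Z}-\nu_Z)(k_x)|\le\kappa^2\,a_Z\,(M/S)^{2s-1}\chi_Z(x).$$

*Proof.* The claim depends on the noise only through $(e_i)_{i\in Z}$. By Lemma 11(c), we may treat these variables as independent $\mathcal N(\theta_i,\sigma^2)$ at the price of doubling the failure probability. We will also use the bound
$$a_Z(M/S)^{2s-1}\chi_Z(x)\ge c\,n^{-1/2}n^{1-2s}n^{-2}\ge\eta. \tag{5}$$

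*The chosen cutoff.* Let $b^\circ$ be the largest cutoff with $b^\circ\theta_Z^2\le1$. It exists because $\theta_Z\le1$ by Lemma 11(b), and it satisfies $b^\circ\ge\min(P,\theta_Z^{-2})/\kappa$. The run with this cutoff forms teams in at most $n$ blocks. The input of each such step consists of sums over whole children, so it does not depend on the output of the other steps. By Lemma 3 and a union bound, the run succeeds with probability at least $1-n^{-4}$. Then the chosen cutoff $b$ is at least $b^\circ$, and
$$b^{-1/2}\le\sqrt\kappa\,a_Z. \tag{6}$$

*One scale.* Fix a grid in $\mathcal X$ of mesh $n^{-C}$. Take a grid point $x$ and a block $B\subset Z$ with $|B|\ge\kappa$. Apply Lemma 12 to a ball around $x_B$ of radius $Ch_B$ that contains $\mathcal X_B$. Since $h_B\le h_Z$ and $|x_B-x_Z|\le Ch_Z$, we obtain $k_x=\langle a,\psi_B\rangle+g$, where $|a|\le C$ and
$$\sup_{\mathcal X_B}|g|\le C(|B|/n)^{2s-1}\chi_Z(x).$$
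The function $g$ does not depend on the noise. So with probability at least $1-n^{-4}$, for all such $x$ and $B$ and all blocks $B'\subset B$,
$$|\nu_{B'}(g)|\le\Big(\theta_Z+C\sqrt{\log n/|B'|}\Big)\sup_{\mathcal X_B}|g| .$$

Now let $T$ be a team of the chosen run, in a block $B$ of size $b_j$. Both $\nu_T$ and $\nu_B$ are averages of $\nu_{B'}$ over children $B'$. Using (2) for the polynomial part, and then Lemma 4, (6) and (5), we get
$$
\begin{aligned}
|(\nu_T-\nu_B)(k_x)|&\le C\eta+C\sqrt{\log n}\,\big(\theta_Z+b_{j+1}^{-1/2}\big)(b_j/n)^{2s-1}\chi_Z(x)\\
&\le C\sqrt{\log n}\,\kappa^{3/2}a_Z(M/S)^{2s-1}\chi_Z(x).
\end{aligned} \tag{7}
$$

*All scales.* If a packet $G$ of $B$ comes from the team $T$, then
$$\nu_G-\nu_B=(\nu_T-\nu_B)+\frac1\kappa\sum_{\text{children }B'\subset T}(\nu_{G\cap B'}-\nu_{B'}),$$
and each $G\cap B'$ is a packet of $B'$. By induction, $|(\nu_G-\nu_Z)(k_x)|$ is at most $\ell$ times the right-hand side of (7) for every packet $G$ of $Z$. The same bound holds for $S_p\cap Z$, which is a union of such packets.

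Finally, $\max_{i\in Z}|e_i|\le n$ with probability at least $1-n^{-4}$, and $k$ is Hölder continuous. For a fine enough grid, passing from grid points to all $x$ therefore adds at most $\eta$. The claim follows because $\ell\sqrt{\log n}=o(\sqrt\kappa)$. ∎

**Proof of Theorem 1.** With probability at least $1-2/n$, the event of Lemma 9 occurs and Lemma 5 holds for all top blocks. Define $\Delta_p\in\mathcal H$ by
$$\Delta_p(x)=\rho^{-1}(\nu_{S_p}-\nu_{[n]})(k_x)=N^{2s}\,\frac MS\sum_Z(\nu_{S_p\cap Z}-\nu_Z)(k_x).$$
By Lemma 5,
$$|\Delta_p|\le\kappa^2(MN/S)^{2s}\sum_Za_Z\chi_Z .$$

The counting bound in Lemma 9 gives $\sum_Z\chi_Z\le C$. It also gives $S^{-1}\sum_{i\in S_p}\chi_Z(X_i)\le CM/S$, because $S_p$ has $M$ points in each top block. Moreover $\int\chi_Z\,d\pi\le CM/S$. By the Cauchy–Schwarz inequality, $(\sum_Za_Z\chi_Z)^2\le C\sum_Za_Z^2\chi_Z$. By Lemma 11(b),
$$\frac MS\sum_Za_Z^2\le\frac2P+C\rho\le\frac CP .$$
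Together these bounds yield
$$\|\Delta_p\|_2+\|\Delta_p\|_{S_p}\le C\kappa^2M^{2s}\,\omega .$$

It remains to pass from $\Delta_p$ to $u=\hat f_p-\hat f$. Subtracting the equations (1) for the two fits gives
$$\rho(\Delta_p-u)=\frac1S\sum_{i\in S_p}u(X_i)\,k_{X_i}.$$
By (1) again, $v=\Delta_p-u$ is the KRR fit on $S_p$ to the responses $\Delta_p(X_i)$. Apply Lemma 10(b) to the top blocks, and then (4):
$$\|v\|_2^2\le C\big(\|v\|_{S_p}^2+\rho\|v\|_{\mathcal H}^2\big)\le C\|\Delta_p\|_{S_p}^2 .$$
Therefore $\|u\|_2\le\|\Delta_p\|_2+\|v\|_2\le C\kappa^2M^{2s}\omega\le\Lambda\omega$. ∎

## Appendix B. Proof of the lower bound

Let $K=[k(X_i,X_j)]$. Let $\Phi:\mathbb R^n\to L_2(\pi)$ map a vector of responses to its whole-data fit. Thus $\Phi((K+NI)a)=\sum_ia_ik_{X_i}$.

**Lemma 6.** *Let $C_2N\le J\le3n/4$, where $C_2$ is a large enough constant. With probability tending to one, the $J$-th largest singular value of $\Phi$ satisfies*
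$$\varsigma_J\ge c\,n^{-1/2}(N/J)^{2s}/\log^Cn .$$
*If $J\le n/\log^2n$, the logarithmic factor can be dropped.*

*Proof.* We first bound the eigenvalues of $K$ from below. Consider $f=\sum_ja_j\varphi_j$, where the $\varphi_j$ are disjointly supported copies of a smooth bump, rescaled to width of order $R^{-1/d}$. Then $\|f\|_{\mathcal H}^2\le CR^{2s-1}|a|^2$. For integer Sobolev orders this is scaling, and for other orders it follows by interpolation. We choose the bumps in one of two ways.

- If $J\le n/\log^2n$, tile $\mathcal X$ by $R$ cubes with $2J\le R\le CJ$. Take bumps equal to one on the concentric cubes of half the side. By the Chernoff bound, with probability tending to one, each of these smaller cubes contains at least $cn/R$ design points.
- Otherwise let $R=n\log n$. A given design point has another one within $R^{-1/d}$ with probability at most $C/\log n$. By Markov's inequality, with probability tending to one, at least $0.9n\ge1.2J$ points have no such neighbor. Take bumps equal to one at these points.

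In both cases $\|f\|_n^2\ge c|a|^2/R\ge c_3R^{-2s}\|f\|_{\mathcal H}^2$ on a space of dimension at least $1.2J$. By the min-max principle, $K$ has at least $1.2J$ eigenvalues of size at least $\xi:=c_3nR^{-2s}$. By Lemma 11(a), $\operatorname{tr}K(K+NI)^{-1}\le CN$, so at most $J/10$ eigenvalues exceed $N$ if $C_2$ is large. Hence the eigenvectors with eigenvalues in $[\xi,N]$ span a space $V$ of dimension at least $1.1J$.

Next we remove the high frequencies. For an integer $R'\ge R$, let $K'$ be the Gram matrix of the kernel $\sum_{j>R'}\mu_j\phi_j(x)\phi_j(x')$. With $\lambda=\mu_{R'}$, Lemma 10(c) gives
$$\sum_{j>R'}\mu_j\phi_j(x)^2\le2\lambda\sum_j\frac{\mu_j\phi_j(x)^2}{\mu_j+\lambda}=2\lambda\sup_{f\ne0}\frac{f(x)^2}{\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2}\le C(R')^{1-2s}.$$
So $\operatorname{tr}K'\le Cn(R')^{1-2s}$, and at most $CR(R/R')^{2s-1}$ eigenvalues of $K'$ exceed $\xi/2$. We can make this number at most $J/10$, with $R'\le CJ$ in the first case and $R'\le J\log^Cn$ in the second. Then $a^\top(K-K')a\ge\xi|a|^2/2$ on a subspace of $V$ of dimension at least $J$.

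For $a$ in this subspace put $z=(K+NI)a$. We have $|z|\le2N|a|$, and
$$\|\Phi z\|_2^2=\sum_j\mu_j^2\Big(\sum_ia_i\phi_j(X_i)\Big)^2\ge\mu_{R'}\,a^\top(K-K')a\ge\frac{c\,n\,|z|^2}{N^2(R')^{4s}}=\frac cn\Big(\frac N{R'}\Big)^{4s}|z|^2 .$$
The min-max principle completes the proof. ∎

Theorem 2 is the case $z=0$ of the following lemma.

**Lemma 7.** *Let $N\le S\le n/2$. There is a constant $c_4>0$ such that, with probability tending to one, for all $g\in\mathcal G_S$ and all $z\in\mathbb R^n$ with $|z|\le c_4\sqrt S$,*
$$\|\Phi(y-z)-g\|_2\ge\omega/\log^Cn .$$

*Proof.* Take $J=\min(\lceil S\log n\rceil,\lfloor3n/4\rfloor)$. Then $J\ge C_2N$, $J-S\ge J/4$ and $\binom nS\le\min(n^S,2^n)\le e^J$.

Let $\Pi$ be the projection onto the top $J$ right singular vectors of $\Phi$. Inverting $\Phi$ on these directions gives a linear map $\Psi$ from $L_2(\pi)$ to the range of $\Pi$, with $\Psi\Phi=\Pi$ and $\|\Psi\|\le1/\varsigma_J$. For a set $I$ of $S$ indices, let $\mathcal V_I$ be the image under $\Psi$ of $\operatorname{span}\{k_{X_i}:i\in I\}$. For $g$ in this span,
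$$\|\Phi(y-z)-g\|_2\ge\varsigma_J\big(\operatorname{dist}(\Pi y,\mathcal V_I)-|z|\big). \tag{8}$$

The distance in (8) is at least the norm of a Gaussian vector in dimension $J-S$ with covariance $\sigma^2$ times the identity. Bounding its density by the maximum shows that this norm is below $\epsilon\sigma\sqrt{J-S}$ with probability at most $(\sqrt e\,\epsilon)^{J-S}$. For a small constant $\epsilon$ this is at most $e^{-2J}$. So with probability at least $1-e^{-J}$, the distance is at least $2c_4\sqrt S$ for all $I$. Now apply (8) and Lemma 6. ∎

## Appendix C. Proof of the bootstrap radius bounds

For a given partition put $u_p=\hat f_p-\bar f$ and $\mathsf V=P^{-1}\sum_p\|u_p\|_2^2$.

**Lemma 8.** *We have $r^\flat_\beta\le\sqrt{\mathsf V/(P(1-\beta))}$. If $\beta>3/4$, then also $r^\flat_\beta\ge c_\beta\sqrt{\mathsf V/P}$, where $c_\beta>0$ depends only on $\beta$.*

*Proof.* Let $Y=\|\bar f^\flat-\bar f\|_2^2$. Then $\mathbb E^\flat Y=\mathsf V/P$, and Markov's inequality gives the upper bound. Expanding the fourth moment of a sum of independent centered vectors, we get
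$$\mathbb E^\flat Y^2\le P^{-4}\Big(\sum_p\|u_p\|_2^4+3P^2\mathsf V^2\Big)\le4(\mathsf V/P)^2 .$$
If $\mathsf V>0$, the Paley–Zygmund inequality gives $\mathbb P^\flat(Y>\epsilon\mathsf V/P)\ge(1-\epsilon)^2/4$. For small $\epsilon$ this exceeds $1-\beta$. ∎

**Proof of Theorem 3.** Note that $\omega/\sqrt P=N^{-1}S^{1-2s}$. Since $\mathsf V\le\max_p\|\hat f_p-\hat f\|_2^2$, the upper bound follows from Theorem 1 and Lemma 8.

For the lower bound, work on the event of Lemma 7 and on the event $|y|^2\le Cn$. Neither involves the partition, and their probabilities tend to one. By Lemma 8, it is enough to show that $\sqrt{\mathsf V}\ge\omega/\log^Cn$ for every partition. We may assume that $\mathsf V\le\omega^2$.

Put $z_i=u_p(X_i)$ for $i\in S_p$. Averaging (1) over the machines gives
$$\rho\bar f=\frac1n\sum_i\big(y_i-z_i-\bar f(X_i)\big)k_{X_i},$$
which means that $\bar f=\Phi(y-z)$. By (4),
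$$\frac1P\sum_p\|u_p\|_{\mathcal H}^2\le\frac1P\sum_p\|\hat f_p\|_{\mathcal H}^2\le\frac{|y|^2}{n\rho}\le CN^{2s}.$$
Lemma 10(a), with blocks of size of order $\log n$, now yields
$$\frac{|z|^2}S\le P\sum_p\|u_p\|_n^2\le CP^2\Big(\mathsf V+(N\log n/n)^{2s}\Big).$$

Since $S\ge N^{3/2}$, we have $P\le N^{2s-1/2}$. Therefore
$$P^2\omega^2=P(N/S)^{4s}\le N^{-1/2},\qquad P^2(N/n)^{2s}\le N^{-(2s-1)^2}.$$
So $|z|^2=o(S)$, uniformly over the partitions considered. Lemma 7 applies with $g=\hat f_p\in\mathcal G_S$ and gives $\|u_p\|_2\ge\omega/\log^Cn$ for every $p$. ∎

**Proof of Corollary 1.** We first check that $\|\hat f-f^*\|_2\asymp\sqrt{N/n}$ with probability tending to one. The bias is at most $C\sqrt\rho$ by Lemma 11(b). By Lemma 10(b) and (4), $\|\Phi\varepsilon\|_2^2\le C\varepsilon^\top A\varepsilon/n$, where $A=K(K+NI)^{-1}$. This quadratic form $\varepsilon^\top A\varepsilon$ has mean and variance at most $CN$, which gives the upper bound.

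For the lower bound, take $J=\lceil C_2N\rceil$ and define $\Pi,\Psi$ as in the proof of Lemma 7. Then $\|\hat f-f^*\|_2\ge\varsigma_J|\Pi y-\Psi f^*|$. By Lemma 6 and the same small-ball estimate, this is at least $c\sqrt{N/n}$ with probability tending to one.

Since $S\ge\Lambda N$ and $s>3/4$,
$$\Lambda\omega\le\Lambda^{3/2-2s}\sqrt{N/n}=o\big(\sqrt{N/n}\big).$$
By Theorem 1, all the $\hat f_p$, and hence $\bar f$, are within $\Lambda\omega$ of $\hat f$. Also $r_\beta^\flat\le2\Lambda\omega$. Both claims follow. ∎

## Appendix D. Technical results

Let $\zeta$ be the Hilbert curve and write $X_i=\zeta(\tau_i)$, where $\tau_1<\dots<\tau_n$ and $\tau_0=0$. The *cell* of a block $B=\{j+1,\dots,j+b\}$ is $\mathcal X_B=\zeta([\tau_j,\tau_{j+b}])$, with the right endpoint replaced by $1$ if $j+b=n$. The cells of the blocks of a given size cover $\mathcal X$ and overlap only in null sets.

**Lemma 9.** *There is a constant $C_0$ such that, with probability at least $1-1/n$, every block with $|B|\ge C_0\log n$ satisfies*
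$$\operatorname{vol}\mathcal X_B\asymp|B|/n,\qquad\operatorname{diam}\mathcal X_B\le Ch_B .$$
*On this event, a ball of radius $r\ge h_B$ meets at most $C(r/h_B)^d$ cells of blocks of size $|B|$.*

*Proof.* Before sorting, the $\tau_i$ are independent, with a density bounded above and below. Their distribution function maps them to uniform order statistics. By the Chernoff bound, the image of the interval that defines $\mathcal X_B$ has length in $[|B|/(2n),2|B|/n]$, except with probability $2e^{-c|B|}$. Take a union bound over the fewer than $2n$ blocks and use the properties of $\zeta$. The last claim follows by comparing volumes. ∎

**Lemma 10.** *Let $f\in\mathcal H$, and let the sums run over the blocks of a size $b$ with $C_0\log n\le b\le n/N$. Then:*

(a) $\displaystyle\frac bn\sum_B\max_{i\in B}f(X_i)^2\le C\big(\|f\|_2^2+(b/n)^{2s}\|f\|_{\mathcal H}^2\big)$;

(b) $\displaystyle\|f\|_2^2\le C\Big(\frac bn\sum_B\min_{i\in B}f(X_i)^2+\rho\|f\|_{\mathcal H}^2\Big)$;

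(c) $\displaystyle\sup_{\mathcal X}f^2\le C\lambda^{-1/(2s)}\big(\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2\big)$ *for all* $\lambda\in(0,1]$.

*Proof.* Tile $\mathcal X$ by cubes of side $h$. Apply the rescaled Sobolev embedding on each cube and sum. The squared Sobolev seminorm of order $sd$ is superadditive, so
$$h^d\sum_{\text{cubes}}\sup_{\text{cube}}f^2\le C\big(\|f\|_2^2+h^{2sd}\|f\|_{\mathcal H}^2\big).$$
Taking $h^{2sd}\asymp\lambda$ gives (c). Taking $h^d\asymp b/n$ gives (a), because each cube then meets at most $C$ cells.

For (b), pick a minimizing point in each block. Every point of $\mathcal X$ is within $C(b/n)^{1/d}$ of one of them. Apply the sampling inequality of Appendix E and use $(b/n)^{2s}\le\rho$. ∎

**Lemma 11.** *Let $A=K(K+NI)^{-1}$.*

(a) *We have $A_{ii}\le CN/n$ for all $i$.*

(b) *We have $\|f^*-\mathbb E\hat f\|_2^2\le C\rho$ and $\max_i|\theta_i|\le1$. For the block sizes of Lemma 10, $(b/n)\sum_B\theta_B^2\le C\rho$.*

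(c) *If $|Z|\le cn/N$, the density of $(e_i)_{i\in Z}$ is at most twice the density of independent $\mathcal N(\theta_i,\sigma^2)$ variables.*

*Proof.* (a) We have
$$A_{ii}=\frac1n\sup_{f\ne0}\frac{f(X_i)^2}{\|f\|_n^2+\rho\|f\|_{\mathcal H}^2}.$$
Apply Lemma 10(c) with $\lambda=\rho$, and then Lemma 10(b).

(b) Let $g=f^*-\mathbb E\hat f$, so that $\theta_i=g(X_i)$. The function $\mathbb E\hat f$ is the fit to the noiseless responses. Comparing its objective with that of $f^*$ gives
$$\|g\|_n^2+\rho\|\mathbb E\hat f\|_{\mathcal H}^2\le\rho\|f^*\|_{\mathcal H}^2 .$$
So $\|g\|_{\mathcal H}\le C$, and $\|g\|_2^2\le C\rho$ by Lemma 10(b). Lemma 10(c) gives $\sup g^2\le CN\rho\to0$. Lemma 10(a) gives the last claim.

(c) The residual vector is $(I-A)y$. On $Z$ its covariance is $\sigma^2\Sigma$, where $I-2A_{ZZ}\preceq\Sigma\preceq I$. By (a), $\operatorname{tr}A_{ZZ}\le1/4$, so $\det\Sigma\ge1-2\operatorname{tr}A_{ZZ}\ge1/2$. Since $\Sigma\preceq I$, the ratio of the two densities is at most $(\det\Sigma)^{-1/2}\le2$. ∎

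**Lemma 12.** *Let $x,x_0\in\mathcal X$ and $0<r\le C$. There is a polynomial $g$ of degree less than $q$ such that*
$$\sup_{|z-x_0|\le r}|k(x,z)-g(z)|\le Cr^{d(2s-1)}\,(1+|x-x_0|/r)^{-d-1}.$$
*Its coefficients in the variable $(z-x_0)/r$ are bounded by $C$.*

*Proof.* Recall that $d(2s-1)=2\alpha$ and $q\ge2\alpha+d+1$. The derivatives of order $q$ of $z\mapsto e^{-|x-z|^2/u}$ are bounded by $Cu^{-q/2}e^{-|x-z|^2/(2u)}$. Let $R=|x-x_0|$.

Suppose first that $R\le2r$. In the mixture of Assumption 1, replace each Gaussian by zero if $u<r^2$, and by its Taylor polynomial at $x_0$ if $u\ge r^2$. The error on the ball is at most
$$C\int_0^{r^2}u^{\alpha-1}du+Cr^q\int_{r^2}^\infty u^{\alpha-1-q/2}du\le Cr^{2\alpha}.$$
If $R>2r$, use the Taylor polynomial for all $u$. The error is at most
$$Cr^q\int_0^\infty u^{\alpha-1-q/2}e^{-R^2/(8u)}du\le Cr^{2\alpha}(r/R)^{q-2\alpha}.$$
In both cases $g$ is bounded by a constant on the ball in $\mathbb R^d$, and this bounds its rescaled coefficients. ∎

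## Appendix E. Tools

### E.1 Matérn kernels

Under Assumptions 1 and 2, $\mathcal H$ is the Sobolev space $H^{sd}(\mathcal X)$ with an equivalent norm (Wendland, 2005, Chapter 10). The approximation numbers of its embedding into $L_2$ are of order $j^{-s}$ (Edmunds and Triebel, 1996). Hence $\mu_j\asymp j^{-2s}$.

### E.2 Sampling inequality

Let $m>d/2$ be real. There are $h_0,C>0$ with the following property (Arcangéli et al., 2007). If every point of $\mathcal X$ is within $h\le h_0$ of a finite set $Y\subset\mathcal X$, then for all $f\in H^m(\mathcal X)$,
$$\int_{\mathcal X}f^2\,dx\le C\Big(h^d\sum_{x\in Y}f(x)^2+h^{2m}\|f\|_{H^m}^2\Big).$$

### E.3 Hilbert curve

There is a surjection $\zeta:[0,1]\to[0,1]^d$ that is a measure-preserving bijection outside null sets and maps each interval onto a set whose volume equals its length. It satisfies $|\zeta(\tau)-\zeta(\tau')|\le C|\tau-\tau'|^{1/d}$ (see He and Owen, 2016). For $d=1$ it is the identity.

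### E.4 Steinitz lemma

Let finitely many vectors in $\mathbb R^D$ sum to zero and have norm at most one, for an arbitrary norm. Then they can be ordered so that every partial sum has norm at most $D$ (Grinberg and Sevast'yanov, 1980). The proof finds the order by computing one vertex of an explicit polytope for each vector, which takes polynomial time.
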